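# A Cautious BFGS Algorithm with Projected Null Steps for Nonconvex Objectives That Need Not Be Lipschitz Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract** The cautious projection BFGS theorem of Yuan, Zhao and Yu gives $\liminf\|\nabla f(x_j)\|=0$, provided that the gradient is continuous and bounded and that the projection steps decrease $f$. We construct a randomized BFGS method that needs none of these hypotheses. Let $f$ be continuous, differentiable almost everywhere and in $W^{1,1}_{\rm loc}$. Then, almost surely, every accumulation point is stationary, in the sense that zero lies in the closed convex hull of the gradients over each of its neighborhoods. This is Clarke stationarity where $f$ is Lipschitz, and it gives the usual first-order condition for $\ell_p$ regularization with $0<p<1$. In general it can be weaker than Clarke stationarity. For continuous semialgebraic $f$ with a bounded level set, among other functions, a $(\delta,\varepsilon)$-stationary point with $\delta\le\varepsilon\le1$ is reached with high probability in $\tilde O(1/(\delta\varepsilon))$ evaluations, whatever the Hölder exponent of $f$. For $C^1$ objectives with a bounded level set, the whole gradient sequence tends to zero in every run. If the iterates converge to a nondegenerate minimizer at which the Hessian is Hölder continuous, the method becomes classical BFGS and converges Q-superlinearly.

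**Key words** cautious BFGS; non-Lipschitz optimization; null steps; global convergence; evaluation complexity

**2020 MR Subject Classification** 90C53; 90C26; 49J52; 65K05

## 1 Introduction

We study
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuous but may be nonconvex, nonsmooth and non-Lipschitz. Let $\mathcal D$ be the set on which $f$ is differentiable, and write $g=\nabla f$ and $g_j=g(x_j)$. The BFGS method searches along $d_j=-B_j^{-1}g_j$ and sets $B_{j+1}=U(B_j,s_j,y_j)$, where $s_j=x_{j+1}-x_j$, $y_j=g_{j+1}-g_j$ and
$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{1.2}$$
The trial point $\mathcal X_j=x_j+\alpha_jd_j$ is usually required to satisfy the weak Wolfe-Powell (WWP) conditions
$$f(\mathcal X_j)\le f(x_j)+\zeta_1\alpha_jg_j^Td_j,\tag{1.3}$$
$$g(\mathcal X_j)^Td_j\ge\zeta_2g_j^Td_j,\tag{1.4}$$
with $0<\zeta_1<\frac12$ and $\zeta_1<\zeta_2<1$.

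The method converges on smooth convex problems [2], but it can fail on smooth nonconvex ones [3]. Li and Fukushima [4] restored convergence for Lipschitz gradients by skipping some updates. Yuan, Zhao and Yu [1] combined skipping with a projection. With constants $\mu>\rho>0$ and $\alpha>0$, their algorithm CPBFGS accepts $\mathcal X_j$ if $g_j^Td_j\le-\rho\alpha_j\|d_j\|^2\|g_j\|^\alpha$. Otherwise it takes
$$x_{j+1}=x_j+\frac{\mu\|g_j\|^\alpha\|\alpha_jd_j\|^2+\alpha_jg_j^Td_j}{\|g(\mathcal X_j)-g_j\|^2}\,[g(\mathcal X_j)-g_j].\tag{1.5}$$
Their main result [1, Theorem 3.6] is that $\liminf\|g_j\|=0$. It requires a bounded level set and a continuous bounded gradient, and its proof also assumes that (1.5) gives sufficient decrease [1, Assumption 3.3]. The square root, one of their motivating examples, has an unbounded derivative near zero and is not covered.

Stronger conclusions are known for other methods. Mannel [5] obtained stationarity of all accumulation points for a cautious limited-memory method on $C^1$ functions. On nonsmooth functions BFGS often works well [6], although it can fail even under convexity [7]. Curtis and Que [8] secured almost sure convergence for locally Lipschitz objectives by adding gradient sampling [9] and quadratic subproblems. Burke and Lin [10] extended gradient sampling to directionally Lipschitz functions, a class that excludes $|x_1|^{1/2}+x_2$. Smoothing methods such as [11] handle terms like $|x_i|^p$ by using their explicit form.

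To measure stationarity, let $\mathbb B(x,\delta)$ be the closed Euclidean ball and put
$$G_\delta(x)=\operatorname{cl\,conv}\{g(z)\mid z\in\mathcal D\cap\mathbb B(x,\delta)\},\qquad \chi_\delta(x)=\operatorname{dist}(0,G_\delta(x)).\tag{1.6}$$
We call $x$ *$(\delta,\varepsilon)$-stationary* if $\chi_\delta(x)\le\varepsilon$, and *stationary* if $\chi_\delta(x)=0$ for every $\delta>0$. The construction goes back to Goldstein [12], and Burke, Lewis and Overton [13] studied it for non-Lipschitz functions. Where $f$ is locally Lipschitz, stationarity is Clarke stationarity. Where $f$ is $C^1$, it means $g(x)=0$.

For an $L$-Lipschitz function with initial gap $\Delta$, a $(\delta,\varepsilon)$-stationary point can be found in $\tilde O(\Delta L^2/(\delta\varepsilon^3))$ evaluations [14, 15], where $\tilde O$ hides logarithmic factors. Davis et al. [15] also obtained $\tilde O(n\Delta L/(\delta\varepsilon^2))$, and $\tilde O(n\Delta/(\delta\varepsilon))$ under weak convexity. All three bounds need $L<\infty$.

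**Our Contributions** We replace (1.5) by BFGS updates made while the iterate stays fixed. The resulting method solves no quadratic programs and has the following properties.

⋆ For continuous, almost everywhere differentiable $f\in W^{1,1}_{\rm loc}$, all accumulation points are almost surely stationary (Theorem 3.7). No hypothesis is placed on the steps or the matrices.

⋆ For $C^1$ objectives with a bounded level set, $\lim\|g_j\|=0$ in every run (Theorem 3.7).

⋆ Suppose also that $f$ is bounded below and Hölder continuous, and that along segments it has at most $K$ monotone pieces after any linear tilt. Then, for $\delta\le\varepsilon\le1$, a $(\delta,\varepsilon)$-stationary point is reached with high probability in $\tilde O(n^2K(1+\Delta)/(\delta\varepsilon))$ evaluations, after a start-up phase of lower order (Theorem 3.8).

⋆ If the iterates converge to a nondegenerate minimizer with Hölder continuous Hessian, the rate is Q-superlinear under the weak Wolfe conditions (Theorem 3.10). The corresponding result in [1] uses the strong ones.

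To our knowledge, no convergence theorem for a BFGS method using only values and gradients of $f$ has covered this function class. We also know of no earlier black-box bound of order $1/(\delta\varepsilon)$ that covers non-Lipschitz semialgebraic objectives.

## 2 Motivation and Background of the Algorithm

The projection (1.5) has to be changed even for smooth problems. Take $f(x)=x^2/2$ on $\mathbb R$. Every WWP step has $\alpha_jd_j=-tx_j$ with $t\ge1-\zeta_2$. If $(1-\zeta_2)\rho|x_j|^\alpha>4$, then CPBFGS uses (1.5), which gives $x_{j+1}=(2-\mu t|x_j|^\alpha)x_j$. Hence $|x_{j+1}|>2|x_j|$, and the iterates diverge. Assumption 3.3 of [1] therefore excludes this quadratic for all large starting points.

Unbounded gradients cause a second difficulty. The set $G_\delta(x)$ may be unbounded, and the directions that are descent directions for all its elements may form a cone with empty interior. Volume and margin arguments based on this cone then give nothing.

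We avoid this difficulty by updating only with gradients below a cap $2^\ell$. Those gradients do have an open cone of common descent directions. A random shift of the search segment supplies useful gradients below the cap with probability at least $1/2$. The number of updates grows only linearly in $\ell$, so a very large cap is affordable.

Several ingredients come from earlier work. Random perturbation is the basis of gradient sampling [9]. Cutting planes for Goldstein descent directions, and bisection for finding a cut, are used in [15]; see also [16] for bisection without weak convexity. Guo and Lewis [17] studied repeated BFGS updates at a fixed point and discussed their resemblance to the ellipsoid method. Our update is chosen to be an exact ellipsoid step, described through quadratic forms as in [18].

An *evaluation* at $z$ returns $f(z)$, tells whether $z\in\mathcal D$, and returns $g(z)$ if so. Throughout, $0<\sigma\le\delta\le\frac12$, $\ell$ is a positive integer and $u$ is a unit vector.

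**Procedure 1** SLOPE$(z,u,\delta,\sigma,\ell)$

Set
$$\theta=\frac{f(z+\delta u)-f(z)}{\delta}-\sigma,\qquad \psi(t)=f(z+tu)-\theta t,\qquad \mathcal I_0=\{[0,\delta]\}.$$
For $k=0,\dots,\ell$:

1. Examine the left endpoints $t$ of the intervals in $\mathcal I_k$. If $z+tu\notin\mathcal D$, stop with failure. If $v=g(z+tu)$ satisfies $v^Tu\ge\theta$, stop; return $v$ if $\|v\|\le2^\ell$, and fail otherwise.
2. If $k=\ell$, stop with failure. Otherwise halve the intervals of $\mathcal I_k$, and let $\mathcal I_{k+1}$ consist of the halves $[t,t']$ with $\psi(t')>\psi(t)$.

Discarded halves have nonpositive increments, so at every level
$$\sum_{[t,t']\in\mathcal I_k}\big(\psi(t')-\psi(t)\big)\ge\sigma\delta.\tag{2.1}$$

In the next procedure, $\xi_0,\xi_1,\dots$ are fresh independent samples, uniform on the cube $Q=[-n^{-1/2},n^{-1/2}]^n\subset\mathbb B(0,1)$.

**Procedure 2** NULL$(x,\delta,\sigma,\ell)$

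Let $b=g(x+\sigma\xi_0)$, and exit if $b$ is undefined or zero. Set $e=b/\|b\|$, $W=I$, $R=4^\ell$ and $a=1/(2n)$. For $i=1,\dots,200n^2\ell$:

1. Set $d=-W^{-1}b$, $u=d/\|d\|$ and $z=x+\sigma\xi_i$. Record the point $z+\delta u$.
2. Call SLOPE$(z,u,\delta,\sigma,\ell)$. If it fails, go to the next $i$. Otherwise project its output $v$:
$$\tilde v=v-\min\{0,v^Tu\}u,\qquad w=\tilde v-\frac{\tilde v^Td}{b^Td}\,b.\tag{2.2}$$
3. If $w\ne0$, set
$$\bar w=\frac{w}{\sqrt{w^TW^{-1}w}},\qquad s=-\frac{d}{e^Td},\qquad y=aR(\bar w-Re),\tag{2.3}$$
and replace $(W,R)$ by $\big(U(W,s,y),\,R\sqrt{1+a^2}\big)$.

Here $w^Ts=0$ and $e^Ts=-1$, so $s^Ty=aR^2>0$ and $W$ stays positive definite. Each update costs $O(n^2)$ operations in inverse form.

The WWP search below is the doubling-bisection search of [6]. It starts from the step $1$. A step violating (1.3) becomes the upper bound, and a step violating only (1.4) becomes the lower bound. The step is doubled until there is an upper bound, and the bracket is bisected afterwards.

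**Algorithm 1** Null-step cautious BFGS algorithm (NCBFGS)

**Initialization** Choose $x_1\in\mathcal D$, a symmetric positive definite $B_1$, the constants $\zeta_1,\zeta_2$, and $\gamma\in(0,\frac1{16}]$. Set $j=1$.

**While** $g_j\ne0$ **do**

1. Set $\ell_j=\lceil\log_2(j+1+\|g_j\|^{-1})\rceil^2$ and $d_j=-B_j^{-1}g_j$.
2. Search for a WWP point $\mathcal X_j$. Abandon the search after $\ell_j$ trials, or on meeting a point outside $\mathcal D$.
3. If $\mathcal X_j$ was found and
$$f(x_j)-f(\mathcal X_j)\ge\gamma\|g_j\|^2\quad\text{or}\quad\|g_j\|\le1/j,\tag{2.4}$$
set $x_{j+1}=\mathcal X_j$ and go to step 5.
4. Run NULL$(x_j,\delta,\sigma,\ell_j)$ for all pairs $\sigma\le\delta$ in $\{2^{-1},\dots,2^{-\ell_j}\}$. Let $x_{j+1}$ minimize $f$ among $x_j$ and the recorded points that lie in $\mathcal D$.
5. Set $B_{j+1}=U(B_j,s_j,y_j)$ if $s_j^Ty_j>0$, and $B_{j+1}=B_j$ otherwise. Increase $j$ by one.

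**End while**

Every iteration is finite, and $f(x_j)$ is nonincreasing. If the algorithm stops, its last point is stationary, so the asymptotic statements below concern infinite runs.

## 3 Global Convergence of NCBFGS

Let $S_0=\{x\mid f(x)\le f(x_1)\}$. Global convergence needs only the first of the following assumptions. The second is used for counting evaluations.

**Assumption 3.1** The function $f$ is continuous, differentiable almost everywhere, and belongs to $W^{1,1}_{\rm loc}(\mathbb R^n)$.

**Assumption 3.2** The gap $\Delta=f(x_1)-\inf f$ is finite. There are $L\ge1$, $\beta\in(0,1]$ and an integer $K\ge1$ such that, for every $x\in S_0$:

1) $|f(z)-f(z')|\le L\|z-z'\|^\beta$ on $\mathbb B(x,1)$;

2) for every segment $\{z+tu\mid0\le t\le h\}\subset\mathbb B(x,1)$ and every $\theta\in\mathbb R$, the interval $[0,h]$ splits into at most $K$ intervals on each of which $f(z+tu)-\theta t$ is monotone.

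**Remark 1** Assumption 3.1 holds for all locally Lipschitz functions and, as shown in Section 4, for all continuous semialgebraic functions. Under it, $g$ agrees almost everywhere with the weak gradient. Mollification shows that, for fixed $u$ and $h$,
$$f(z+hu)-f(z)=\int_0^hg(z+tu)^Tu\,dt\quad\text{for almost every }z.\tag{3.1}$$
If $\chi_\delta(x)>0$ and $p$ is the point of $G_\delta(x)$ nearest to zero, then
$$v^Tp\ge\|p\|^2\quad\text{for all }v\in G_\delta(x).\tag{3.2}$$
By (3.1), (3.2) and continuity, $f$ then decreases from $x$ along $-p$. Thus every local minimizer is stationary.

We first describe one update of Procedure 2. Let $\Pi=\{q\mid e^Tq=-1\}$ and
$$r(q)=q^TWq-\min_{q'\in\Pi}q'^TWq',\qquad E=\{q\in\Pi\mid r(q)\le R^2\}.$$
A subscript $+$ denotes quantities after the update, and vol is $(n-1)$-dimensional volume.

**Lemma 3.3** Every update in Procedure 2 satisfies
$$\{q\in E\mid w^Tq\le0\}\subset E_+,\qquad \operatorname{vol}E_+\le\exp\Big(-\frac1{16n}\Big)\operatorname{vol}E.$$

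**Proof** The point $s$ lies in $\Pi$, and $Ws$ is a multiple of $e$. Hence, for $q\in\Pi$, we have $s^TWq=s^TWs$ and $r(q)=(q-s)^TW(q-s)$. Put $\tau=\bar w^Tq=\bar w^T(q-s)$. By (1.2) and (2.3),
$$q^TW_+q=r(q)+a(\tau+R)^2.$$
The Cauchy-Schwarz inequality gives $\tau^2\le r(q)$. Equality holds on the line $s+\mathbb R\,W^{-1}\bar w$, which lies in $\Pi$ because $\bar w^Td=0$. The minimum of $q^TW_+q$ on $\Pi$ is therefore
$$\min_\tau\{\tau^2+a(\tau+R)^2\}=\frac{aR^2}{1+a},$$
and so
$$r_+(q)=r(q)+a\tau(\tau+2R)+\frac{a^2R^2}{1+a}.$$
If $q\in E$ and $w^Tq\le0$, then $-R\le\tau\le0$. Hence $r_+(q)\le(1+a^2)R^2=R_+^2$, which proves the inclusion.

For $h\perp e$ we have $h^TW_+h=h^TWh+a(\bar w^Th)^2$. The maximum of $(\bar w^Th)^2/h^TWh$ on $e^\perp$ is $1$, attained at $W^{-1}\bar w$. Thus the determinant of the form restricted to $e^\perp$ is multiplied by $1+a$. Since $\ln(1+a)\ge3a/4$ for $a\le\frac12$,
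$$\Big(\frac{\operatorname{vol}E_+}{\operatorname{vol}E}\Big)^2=\frac{(1+a^2)^{n-1}}{1+a}\le\exp\Big(na^2-\frac{3a}4\Big)=\exp\Big(-\frac1{8n}\Big).\qquad\square$$

We next show that gradients below the cap can be found. Call $\ell$ *adequate* for $(X,\delta,\sigma)$ if $2^{-\ell}\le\sigma$ and the following holds. For every $x\in X$ and every unit vector $u$, with $z=x+\sigma\xi$ and $\xi$ uniform on $Q$, each of these events has probability at least $\frac12$:

- $z\in\mathcal D$ and $\|g(z)\|\le2^\ell$;
- SLOPE$(z,u,\delta,\sigma,\ell)$ returns a vector.

**Lemma 3.4** Let Assumption 3.1 hold and let $0<\sigma\le\delta\le\frac12$.

(i) If $X$ is bounded, every sufficiently large $\ell$ is adequate for $(X,\delta,\sigma)$.

(ii) Under Assumption 3.2, $\ell$ is adequate for $(S_0,\delta,\sigma)$ whenever
$$\ell\ge\Big\lceil\frac1\beta\log_2\frac{4KL}{\sigma\delta}\Big\rceil+\log_2\frac{4n^{3/2}KL}{\sigma}.\tag{3.3}$$
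Moreover, for any $\ell$, each call of SLOPE made by Algorithm 1 uses at most $K\ell+2$ evaluations.

**Proof** Say that level $k$ is *passed* if step 1 of SLOPE is completed at that level without stopping. Suppose that $k$ and $\Gamma\ge1/\sigma$ satisfy, uniformly in $x$ and $u$,
$$\mathbb P(\text{level }k\text{ is passed})\le\tfrac14,\qquad \mathbb E\|g(z+tu)\|\le\Gamma\quad(0\le t\le\delta).\tag{3.4}$$
Put $h=\delta2^{-k}$. Up to level $k$, gradients are examined only at the $2^k$ points $z+ihu$, $0\le i<2^k$. Almost surely these points lie in $\mathcal D$. If $\ell\ge k+\log_2(4\Gamma)$, Markov's inequality and a union bound show that, with probability at least $\frac34$, all their gradients have norm at most $2^\ell$. Together with the first bound in (3.4), this makes $\ell$ adequate. It remains to establish (3.4).

**Case (i)** Let $Y$ be a ball containing $X+\mathbb B(0,1)$, and let $V$ be the $n$-dimensional volume of $\sigma Q$. The second bound holds with $\Gamma=\max\{1/\sigma,\,V^{-1}\int_Y\|g\|\}$.

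If level $k$ is passed, then $g(z+tu)^Tu<\theta$ at every left endpoint in $\mathcal I_k$. By (2.1) and (3.1), almost surely on this event,
$$\sigma\delta\le\sum_{i<2^k}\int_0^h\|g(z+(ih+t)u)-g(z+ihu)\|\,dt.$$
The right-hand side has expectation at most $\delta\Omega(h)/V$, where
$$\Omega(h)=\sup_{\|h'\|\le h}\int_Y\|g(z'+h')-g(z')\|\,dz'.$$
Translation is continuous in $L^1_{\rm loc}$, so $\Omega(h)\to0$ as $h\to0$. The probability of passing level $k$ is at most $\Omega(h)/(\sigma V)$, which is at most $\frac14$ for large $k$.

**Case (ii)** Suppose that a level $k$ is passed. Every $[t,t']\in\mathcal I_k$ has $\psi'(t)<0$ and $\psi(t')>\psi(t)$, so $\psi$ is not monotone on it. Its interior therefore contains one of the division points in Assumption 3.2. Thus $\mathcal I_k$ has fewer than $K$ intervals, which gives the bound on evaluations.

By (2.1), one of these intervals has increment at least $\sigma\delta/K$. On the other hand, every increment is at most
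$$Lh^\beta+|\theta|h\le L2^{-k\beta}+(L\delta^\beta+\sigma\delta)2^{-k}\le3L2^{-k\beta}.$$
Hence the level $k=\lceil\beta^{-1}\log_2(4KL/(\sigma\delta))\rceil$ is never passed.

Finally, $z+tu$ is uniform on a cube in $\mathbb B(x,1)$ of side $2\sigma/\sqrt n\le1$. On each segment of this cube parallel to an axis, $f$ has total variation at most $KL$. By Fubini's theorem, each partial derivative has mean absolute value at most $KL\sqrt n/(2\sigma)$. We may therefore take $\Gamma=n^{3/2}KL/\sigma$. □

The next lemma is the main step. It assumes no bound on $G_{2\delta}(x)$.

**Lemma 3.5** Let Assumption 3.1 hold, let $0<\varepsilon\le1$, and let $\ell$ be adequate for $(\{x\},\delta,\sigma)$. Suppose that
$$\chi_{2\delta}(x)>\varepsilon,\qquad \sigma\le\varepsilon/8,\qquad f\le f(x)+\delta\varepsilon/8\ \text{ on }\mathbb B(x,\sigma).\tag{3.5}$$
Then, with probability at least $\frac16$, NULL$(x,\delta,\sigma,\ell)$ records a point of $\mathcal D$ with value at most $f(x)-\delta\varepsilon/4$.

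**Proof** With probability at least $\frac12$, the vector $b$ exists and $\|b\|\le2^\ell$. It is nonzero because $b\in G_{2\delta}(x)$. We condition on such a $b$.

Each direction $u$ is determined before its shift $\xi_i$ is drawn. So every recorded point lies in $\mathcal D$ almost surely, and each call of SLOPE fails with conditional probability at most $\frac12$. By Markov's inequality, more than three quarters of the calls fail with probability at most $\frac23$. Hence, with probability at least $\frac13$, at least $50n^2\ell$ vectors are returned.

It suffices to show that this cannot happen when all recorded values exceed $f(x)-\delta\varepsilon/4$. In that case, (3.5) gives
$$\theta>-\varepsilon/4-\varepsilon/8-\sigma\ge-\varepsilon/2$$
in every call. Each returned $v$ thus satisfies
$$v\in G_{2\delta}(x),\qquad\|v\|\le2^\ell,\qquad v^Tu>-\varepsilon/2.$$

Let $p$ be the point of $G_{2\delta}(x)$ nearest to zero, and put $q^*=-p/(e^Tp)\in\Pi$. By (3.2),
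$$1\le\|q^*\|\le2^\ell/\varepsilon,\qquad v^Tq^*\le-\|p\|\,\|q^*\|.$$
Since $\|\tilde v-v\|\le\varepsilon/2$ and $\|p\|>\varepsilon$, it follows that $\tilde v^Tq^*<-\varepsilon/2$. Also $\|\tilde v\|\le2^\ell$. Consequently, $\tilde v^Tq<0$ on
$$C=\{q\in\Pi\mid\|q-q^*\|\le\varrho\},\qquad\varrho=2^{-\ell-1}\varepsilon.$$
Because $\tilde v^Td\ge0$, $b^Td<0$ and $b^Tq<0$, formula (2.2) gives $w^Tq\le\tilde v^Tq<0$ on $C$. In particular, $w\ne0$, so every returned vector causes an update. (For $n=1$ this contradicts $w^Td=0$, and no vector is returned.)

Initially $r(q)=\|q\|^2-1$, and $E$ is a ball in $\Pi$ of radius $4^\ell$. Since $\varepsilon\ge8\sigma\ge8\cdot2^{-\ell}$, this ball contains $C$, and $\varrho\ge4^{-\ell}$. By Lemma 3.3, $C\subset E$ after every update. After $m$ updates, comparison of volumes gives
$$(\varrho/4^\ell)^{n-1}\le\exp\big(-m/(16n)\big).$$
Therefore $m\le64(\ln2)n^2\ell<50n^2\ell$, as required. □

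Where $f$ is smooth, the first recorded point is already good.

**Lemma 3.6** Suppose that $f$ is $C^1$ near $\mathbb B(x,2\delta)$, that $g(x)\neq0$, and that any two gradients on this ball differ by at most $\|g(x)\|/4$. Then, for every choice of the samples, NULL$(x,\delta,\delta/8,\ell)$ records a point with value at most $f(x)-\delta\|g(x)\|/4$.

**Proof** We have $\|b\|\ge\frac34\|g(x)\|$, and the first direction is $u=-b/\|b\|$. Hence $g(z')^Tu\le-\frac12\|g(x)\|$ throughout the ball, and
$$f(z+\delta u)\le f(z)-\tfrac12\delta\|g(x)\|.$$
Moreover, $f(z)\le f(x)+\frac\delta8\cdot\frac54\|g(x)\|$. Adding these bounds proves the claim. □

We can now prove global convergence.

**Theorem 3.7** Let Assumption 3.1 hold and let $\{x_j\}$ be generated by Algorithm 1.

(i) Almost surely, every accumulation point of $\{x_j\}$ is stationary.

(ii) In every run, $g(\bar x)=0$ at each accumulation point $\bar x$ near which $f$ is $C^1$. In particular, if $f\in C^1$ and $S_0$ is bounded, then
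$$\lim_{j\to\infty}\|g_j\|=0.$$

**Proof** (i) Fix $c\in\mathbb Q^n$, a number $\delta\in\{2^{-1},2^{-2},\dots\}$ and a rational $\varepsilon\in(0,1]$ with $\chi_{3\delta}(c)>\varepsilon$. Put $X=\mathbb B(c,\delta)$. Then $\chi_{2\delta}(x)>\varepsilon$ on $X$. By uniform continuity, some power of two $\sigma\le\delta$ satisfies (3.5) for all $x\in X$.

By Lemma 3.4(i), there is a deterministic $j_0\ge1/\varepsilon$ such that $\ell_j$ is adequate for $(X,\delta,\sigma)$ whenever $j\ge j_0$. Let $j\ge j_0$ and $x_j\in X$. Then $\|g_j\|>\varepsilon\ge1/j$. So either step 3 decreases $f$ by at least $\gamma\varepsilon^2$, or step 4 is run and Lemma 3.5 applies. In both cases,
$$f(x_j)-f(x_{j+1})\ge\min\{\gamma\varepsilon^2,\ \delta\varepsilon/4\}$$
with conditional probability at least $\frac16$, given the past.

By the conditional Borel-Cantelli lemma, infinitely many visits to $X$ almost surely produce infinitely many such decreases. This would give $f(x_j)\to-\infty$, which is impossible because $f$ is bounded on $X$. Hence $X$ is almost surely visited only finitely often.

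There are countably many triples $(c,\delta,\varepsilon)$, and every nonstationary point is interior to one of the corresponding balls $X$. This proves (i).

(ii) Suppose that $g(\bar x)\ne0$. For some fixed power of two $\delta\le\frac12$, Lemma 3.6 applies at all points near $\bar x$. For infinitely many $j$, the decrease is then at least $\min\{\gamma\|g_j\|^2,\delta\|g_j\|/4\}$, with $\|g_j\|\ge\|g(\bar x)\|/2$. This contradicts $f(x_j)\downarrow f(\bar x)$. The last assertion follows from compactness of $S_0$. □

The same lemmas give an explicit cost.

**Theorem 3.8** Let Assumptions 3.1 and 3.2 hold, let $0<\delta\le\varepsilon\le1$, and let $\vartheta\in(0,1)$. Put
$$\ell_*=\frac{C_0}{\beta^2}\log_2\frac{2nKL}{\delta\varepsilon},\qquad j_0=\Big\lceil\max\{\varepsilon^{-1},2^{\sqrt{\ell_*}}\}\Big\rceil,\qquad J=j_0+12\Big\lceil\frac{\Delta}{\gamma\delta\varepsilon}+\log_2\frac1\vartheta\Big\rceil,$$
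where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\vartheta$, Algorithm 1 reaches a $(\delta,\varepsilon)$-stationary iterate within $J$ iterations and
$$O(n^2KJ\log^8J)\tag{3.6}$$
evaluations. The constant in (3.6) is absolute.

**Proof** Choose powers of two
$$\delta'\in(\delta/4,\delta/2],\qquad\sigma\in(\bar\sigma/2,\bar\sigma],\qquad\text{where }\bar\sigma=\big(\delta'\varepsilon/(8L)\big)^{1/\beta}.$$
Then $\sigma\le\min\{\delta',\varepsilon/8\}$ and $L\sigma^\beta\le\delta'\varepsilon/8$. For large $C_0$, the right-hand side of (3.3), with $\delta'$ in place of $\delta$, is at most $\ell_*$. Since $\ell_j\ge\ell_*$ for $j\ge j_0$, every such $\ell_j$ is adequate for $(S_0,\delta',\sigma)$.

Let $T$ be the first index with $\chi_\delta(x_T)\le\varepsilon$. For $j_0\le j<T$, we have $\|g_j\|>\varepsilon\ge1/j$, and (3.5) holds at $x_j$ with $\delta'$. Call iteration $j$ *successful* if it decreases $f$ by at least $\gamma\delta\varepsilon$. Both $\gamma\varepsilon^2$ and $\delta'\varepsilon/4$ are at least $\gamma\delta\varepsilon$. By (2.4) and Lemma 3.5, success has conditional probability at least $\frac16$.

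Let $N_t$ count the successes among iterations $j_0,\dots,j_0+t-1$. Induction gives
$$\mathbb E\big[\mathbf 1_{\{T\ge j_0+t\}}2^{-N_t}\big]\le(11/12)^t.$$
Always $N_t\le\Delta/(\gamma\delta\varepsilon)$, and $(11/12)^{12}<\frac12$. Taking $t=J-j_0$ yields $\mathbb P(T\ge J)\le\vartheta$.

For $j<T\le J$, we have $\|g_j\|^{-1}<\varepsilon^{-1}\le J$, so $\ell_j=O(\log^2J)$. Iteration $j$ makes at most $\ell_j$ WWP trials and $\ell_j^2$ calls of NULL. By Lemma 3.4(ii), each call of NULL costs $O(n^2K\ell_j^2)$ evaluations. Summing over $j$ gives (3.6). □

**Remark 2** For fixed $f$, the start-up term $2^{\sqrt{\ell_*}}$ is $(\delta\varepsilon)^{-o(1)}$ as $\delta\varepsilon\to0$. The bound is then $\tilde O(n^2K(1+\Delta)/(\delta\varepsilon))$, and $L$ and $\beta$ enter only through $j_0$. The algorithm is not told $\delta,\varepsilon,K,L$ or $\beta$. For Lipschitz weakly convex functions, the bound of [15] has better dependence on $n$. Without Assumption 3.2, a call of SLOPE may use up to $2^\ell+1$ evaluations, and we claim no polynomial bound.

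We turn to the local rate.

**Assumption 3.9** The iterates converge to a point $x^*$ with $g(x^*)=0$. Near $x^*$ the function $f$ is $C^2$, the matrix $A_*=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-A_*\|=O(\|x-x^*\|^\nu)$ for some $\nu>0$.

We use two results of Byrd and Nocedal [19, Theorems 2.1 and 3.2]. They concern any sequence $B_{j+1}=U(B_j,s_j,y_j)$ with a positive definite initial matrix and $s_j^Ty_j>0$.

(BN1) If $s_j^Ty_j/\|s_j\|^2$ is bounded away from zero and $\|y_j\|^2/s_j^Ty_j$ is bounded, there is $c_1>0$ such that $s_j^TB_js_j\ge c_1\|s_j\|\|B_js_j\|$ for at least half of the first $k$ indices, for every $k$.

(BN2) If $\sum_j\|y_j-A_*s_j\|/\|s_j\|<\infty$ with $A_*$ symmetric positive definite, then $B_j$ and $B_j^{-1}$ are bounded and $\|(B_j-A_*)s_j\|=o(\|s_j\|)$.

**Theorem 3.10** Consider any run satisfying Assumption 3.9. For all large $j$, step 4 is not used, $\alpha_j=1$, and the BFGS update is performed. The convergence to $x^*$ is Q-superlinear.

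**Proof** For large $j$, the iterates lie well inside a ball about $x^*$ on which $\lambda I\preceq\nabla^2f\preceq\Lambda I$, with $\lambda>0$.

Suppose that step 4 is used. Lemma 3.6 applies with the power of two $\delta\in(\|g_j\|/(32\Lambda),\|g_j\|/(16\Lambda)]$. The pair $(\delta,\delta/8)$ occurs in step 4 for large $j$, because $\ell_j\ge\log_2^2(1/\|g_j\|)$. So the decrease is at least $\|g_j\|^2/(128\Lambda)$.

It follows that $s_j\ne0$ for all large $j$. Then $s_j^Ty_j\ge\lambda\|s_j\|^2$ and $\|y_j\|^2\le\Lambda s_j^Ty_j$, so every update is performed and (BN1) applies. If an index supplied by (BN1) uses step 3, then $B_js_j=-\alpha_jg_j$. Conditions (1.3) and (1.4) then give a decrease of at least $\zeta_1(1-\zeta_2)c_1^2\|g_j\|^2/\Lambda$.

Thus, from some index on, at least half of the iterations decrease $f$ by a fixed multiple of $\|g_j\|^2\ge2\lambda(f(x_j)-f(x^*))$. Hence $x_j\to x^*$ R-linearly. In particular, $\|g_j\|\le1/j$ eventually, and the Hölder condition makes (BN2) applicable.

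By (BN2), $d_j\to0$, and the numbers
$$\alpha_j^*=\frac{d_j^TB_jd_j}{d_j^TA_*d_j}$$
stay in a compact subset of $(0,\infty)$. Let $\bar\alpha$ be an upper bound for $1$ and all $2\alpha_j^*$. Uniformly for $0<t\le\bar\alpha$, Taylor's theorem gives
$$f(x_j+td_j)-f(x_j)=t\,g_j^Td_j\Big(1-(1+o(1))\frac{t}{2\alpha_j^*}\Big),$$
$$g(x_j+td_j)^Td_j=g_j^Td_j\Big(1-(1+o(1))\frac{t}{\alpha_j^*}\Big).$$
Fix $0<\kappa<\min\{1-2\zeta_1,\zeta_2\}$. For large $j$, condition (1.3) holds on $(0,(1+\kappa)\alpha_j^*]$, and (1.4) holds on $[(1-\kappa)\alpha_j^*,\bar\alpha]$.

The trial steps therefore never exceed $\bar\alpha$, and the bracket always contains $[(1-\kappa)\alpha_j^*,(1+\kappa)\alpha_j^*]$. The search succeeds in a bounded number of trials. Since $\ell_j\to\infty$ and (2.4) holds, step 4 is eventually never used.

Now $s_j$ is parallel to $d_j$, and (BN2) gives $g_j+A_*d_j=o(\|d_j\|)$. Hence $\alpha_j^*\to1$, and the unit step is accepted. Finally,
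$$g_{j+1}=g_j+A_*d_j+o(\|d_j\|)=o(\|g_j\|).$$
Since $\|g(x)\|$ is comparable to $\|x-x^*\|$ near $x^*$, the rate is Q-superlinear. □

## 4 Examples

We report no numerical experiments. The following examples show the scope of the theorems.

### 4.1 Continuous semialgebraic objectives

We use standard facts from [20]. A continuous semialgebraic $f$ is $C^1$ outside a null set and Hölder continuous on compact sets. The functions $t\mapsto f(z+tu)-\theta t$ are piecewise $C^1$ and piecewise monotone, with a number of pieces bounded independently of $(z,u,\theta)$.

Hence $f$ is absolutely continuous on segments, with uniformly bounded variation on the segments of any bounded set. By Fubini's theorem its partial derivatives are locally integrable, so Assumption 3.1 holds. If $S_0$ is bounded, Assumption 3.2 holds as well.

### 4.2 Least squares with an $\ell_p$ penalty

Let
$$f(x)=\tfrac12\|Ax-c\|^2+\lambda\sum_{i=1}^n|x_i|^p,\qquad\lambda>0,\quad0<p<1.$$
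The gradient is unbounded near every point with a zero coordinate. It is locally integrable, however, and Assumption 3.1 holds. The level sets are bounded, and we may take $\beta=p$.

Along a line, the zeros of the nonconstant coordinates cut out at most $n+1$ intervals. On each of them, $\varphi(t)=f(z+tu)$ satisfies
$$\varphi''(t)=\|Au\|^2-\lambda p(1-p)\sum_{u_i\ne0}u_i^2|z_i+tu_i|^{p-2},$$
which is concave in $t$. So $\varphi'$ has at most three monotone pieces there, and $\varphi(t)-\theta t$ has at most four. Thus $K=4(n+1)$ is admissible. For every fixed $p$, Theorem 3.8 gives $\tilde O(n^3(1+\Delta)/(\delta\varepsilon))$ evaluations, apart from the start-up term.

If $\bar x_i\ne0$, the $i$th partial derivative is continuous near $\bar x$. By Theorem 3.7, almost surely every accumulation point therefore satisfies the usual first-order condition
$$[A^T(A\bar x-c)]_i+\lambda p\operatorname{sign}(\bar x_i)|\bar x_i|^{p-1}=0\quad\text{whenever }\bar x_i\ne0.$$
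The algorithm uses neither $p$ nor the location of the singularities.

### 4.3 A limitation of the stationarity measure

For $f(x)=|x_1-x_2^2|^{1/2}+x_2$, there are arbitrarily large gradients near the origin in the limiting directions $\pm(1,-2t)$, for all small $t$. Hence $G_\delta(0)=\mathbb R^2$ for every $\delta>0$, although $f$ decreases at a linear rate along the parabola $x_1=x_2^2$. On such curved singular sets, the measure (1.6) carries no information, and we do not claim Clarke stationarity there.

## 5 Conclusions

Replacing the projection step of [1] by capped null steps removes the descent hypothesis of that paper, together with continuity and boundedness of the gradient. For continuous, almost everywhere differentiable $W^{1,1}_{\rm loc}$ objectives, all accumulation points are almost surely stationary in the sense of (1.6). Under Assumption 3.2, the evaluation cost has order $1/(\delta\varepsilon)$ up to logarithms, whatever the Hölder exponent. Under Assumption 3.9, the classical superlinear behavior is retained. The constants have not been optimized. Practical tuning, and a comparable bound for a finer measure on curved singular sets, remain open.
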